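# Phase behaviour of the El-Farol game with finite score memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line El-Farol (Minority) Game with random information, logit choice and scores that are forgotten at a rate $\gamma>0$. The agents share one comfort level, which may fluctuate in time. The thermodynamic limit is always taken first. We prove that the integrated response is finite at every ratio $\alpha$ of information patterns to agents, with a bound independent of the decision noise. Any amount of forgetting therefore removes the divergence that marks the transition of the standard game. We then show that, whenever the mean square deviation of the attendance from the comfort level converges in time, the stationary state is given exactly by closed scalar equations. At vanishing decision noise these equations have one solution, and it is analytic in all parameters. We prove that the dynamics approaches this solution, as the decision noise vanishes, in two regimes: at every $\alpha$ if the memory is short enough or the comfort level fluctuates strongly enough, and at every $\gamma$ if $\alpha$ is small enough. Convergence at vanishing noise for the remaining parameters is left open.

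## 1. Introduction

In the El-Farol bar problem [1] and in the Minority Game (MG) [2], agents rank their strategies by accumulated scores. The standard game has a phase transition at $\alpha_c\approx0.3374$, where the integrated response $\chi$ diverges. Its stationary theory rests on separating frozen agents, whose score differences grow without bound, from fickle ones [3, 4].

If old payoffs are gradually forgotten, scores stay bounded and this separation is lost. Games with finite score memory were studied in [5], where simulations showed that the dependence on initial conditions disappears. A spherical variant was analysed in [6]. De Sanctis and Galla [7] asked which learning rules produce a diverging response, a question pursued for mixed populations in [8]. They singled out finite score memory as a test case, because the geometrical condition for the transition is then met at $\alpha=1$. They suspected that the transition is absent, and noted that no analytical results were available.

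This paper has two aims. The first is to prove their suspicion, for the on-line game with logit choice in the thermodynamic limit. Theorem 1 bounds the integrated response by $C(1+\sqrt\gamma)/\gamma$ at every $\alpha$, uniformly in the decision noise. It assumes neither stationarity nor ergodicity.

The second aim is to solve for the stationary states. Theorem 2 shows that whenever the fluctuations of the attendance settle, the volatility is
$$
\sigma^2=\frac12\left[\frac{1+c}{(1+\chi)^2}+1-c+\frac{\kappa\chi^2}{1+\chi}\right].\tag{1}
$$
Here $c$ is the persistent correlation, $\kappa$ is $\gamma$ times an effective temperature, and all quantities obey explicit equations. The first two terms form the usual approximation for games with infinite memory [4, 7]. The third makes the formula exact. For deterministic choice the equations have a unique solution, analytic for all $\alpha,\gamma>0$ (Theorem 3).

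The effective temperature is generated by the attendance itself, so it is not obvious that the fluctuations do settle. We prove that they do under an explicit bound on the learning rate (Theorem 2), and in the limit of deterministic choice in the two regimes named in the abstract (Theorem 4).

Several ingredients come from earlier work. For infinite memory, Marsili and Challet [9] proposed a diffusion with self-consistent temperature as an approximation, found its Gibbs measure and sampled it numerically. Coolen and Heimel [10] showed by generating functionals that a Fokker–Planck truncation gives the correct macroscopic dynamics. Analogous equivalences are known rigorously for stochastic gradient descent on least squares [11, 12]. Our equilibrium measure is of Shcherbina–Tirozzi type [13, 14, 15], and we treat it by the standard cavity method.

## 2. Definition of the model

There are $N$ agents and $P$ information patterns, with $P/N\to\alpha\in(0,\infty)$. Agent $i$ has two strategies, whose entries $R^\mu_{i,\pm}$ are independent uniform signs. As in [10], rounds take place at Poisson times: each pattern is presented at rate one, independently of the others.

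Let $p_{i,\pm}$ be the scores and $z_i=(p_{i,+}-p_{i,-})/\sqrt N$. In a round with pattern $\mu$ the agents choose $s_i=\pm1$ independently, with means
$$m_i=\tanh(\Gamma z_i),\qquad 0<\Gamma<\infty .$$
The attendance is $A=N^{-1/2}\sum_iR^\mu_{i,s_i}$, and the scores change by
$$p_{i,\pm}\to p_{i,\pm}-R^\mu_{i,\pm}(A-\lambda),\qquad \lambda=\lambda_0+\varepsilon\zeta .$$
Here $\varepsilon\ge0$, and $\zeta$ is a fresh uniform sign common to all agents. This is the collectively fluctuating comfort level of [7]. The MG is the case $\lambda_0=\varepsilon=0$.

Between rounds all scores decay at rate $\gamma>0$, which corresponds to a factor $1-\gamma/P$ per round. The initial values $z_i(0)$ are i.i.d., bounded and independent of the strategies. As in [9], deterministic choice means that $\Gamma\to\infty$ after $N\to\infty$.

To measure the response we add a constant field $hg_i$ to $dz_i/d\tau$, where the $g_i$ are independent uniform signs and $0\le h\le1$. From Section 4.2 onwards, $h=0$.

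Let $\langle A\rangle$ and $\langle(A-\lambda_0)^2\rangle$ denote averages over one round, given the strategies and the scores at time $\tau$. Our observables are $\langle A\rangle$ and
$$
S=2\langle(A-\lambda_0)^2\rangle,\quad \sigma^2=\tfrac12S-(\langle A\rangle-\lambda_0)^2,\quad C(\tau,\tau')=\frac{m(\tau)\cdot m(\tau')}N,\quad M=\frac{g\cdot m}N .
$$
The integrated response is the long-time value of $M/h$ at small $h$.

We write $b=1+2\lambda_0^2$. The Euclidean norm is $|\cdot|$, the $\ell^1$ norm is $|\cdot|_1$, and $Z$ is a standard normal variable. "With high probability" and $o(1)$ refer to $N\to\infty$. Positive constants $C,c_1$ may change from line to line.

## 3. Statistical mechanics analysis

Put
$$X_{\mu i}=\frac{R^\mu_{i,+}-R^\mu_{i,-}}{\sqrt{2N}},\qquad \Omega_\mu=\sum_i\frac{R^\mu_{i,+}+R^\mu_{i,-}}{\sqrt{2N}}-\sqrt2\lambda_0,\qquad a=Xm+\Omega ,$$
and let $X_i$ be the $i$th column of $X$. Then $\sqrt2(A-\lambda_0)=(Xs+\Omega)_\mu$, and $S$ is the average of $|Xs+\Omega|^2/P$ over the choices $s$. The scores have the form
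$$z=X^Ty+z^0,\qquad z^0(\tau)=e^{-\gamma\tau}z(0)+\frac h\gamma(1-e^{-\gamma\tau})g .\tag{2}$$
The vector $y\in\mathbb R^P$ starts at zero and decays at rate $\gamma$. Its component $y_\mu$ jumps by $-\sqrt2(A-\lambda)$ whenever $\mu$ is presented.

### 3.1 An equivalent Langevin process

**Proposition 1.** *As $N\to\infty$, the observables and $|z|^2/N$ converge in probability to deterministic continuous functions of time. Put $T(\tau)=S(\tau)/2+\varepsilon^2$, using this limit.*

*Now let $X$ have independent $\mathcal N(0,1/N)$ entries, let $\Omega$ have independent $\mathcal N(0,b)$ entries, and solve*
$$dy=-(\gamma y+a)\,d\tau+\sqrt{2T(\tau)}\,dW,\qquad y(0)=0,\tag{3}$$
*with $W$ a standard Brownian motion and $z,m,a$ defined as above. Then $S$, $C$, $M$ and $|z|^2/N$ have the same limits as in the game. The limiting mean attendance of the game is $\lambda_0\,[1-\lim\Omega\cdot a/(bP)]$.*

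We use the state evolution theorem for general first order methods ([16] for Gaussian matrices, [17, Sections 2–3] for sub-Gaussian ones), in the following special case. Let $\sqrt NX$ have i.i.d. centred sub-Gaussian entries of variance one. Agents and patterns carry i.i.d. marks, independent of $X$. Starting from $y^0=0$, iterate
$$x^j=X^Ty^j,\qquad r^j=Xm^j .$$
Here $m^j_i$ is a smooth function, with bounded derivatives, of $x^j_i$ and of the agent's bounded mark. The variable $y^{j+1}_\mu$ is affine in $r^0_\mu,\dots,r^j_\mu$, with bounded slopes and a sub-Gaussian intercept determined by the pattern's mark. For any fixed number of steps, empirical averages of pseudo-Lipschitz functions then converge in probability to expectations in the scalar process
$$
x^j=\omega^j+\alpha\sum_{l<j}\mathbb E\Big[\frac{\partial y^j}{\partial\tilde\omega^l}\Big]m^l,\qquad r^j=\tilde\omega^j+\sum_{l\le j}\mathbb E\Big[\frac{\partial m^j}{\partial\omega^l}\Big]y^l .\tag{4}
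$$
The processes $\omega,\tilde\omega$ are centred Gaussian and independent of the marks, with $\mathbb E\omega^j\omega^l=\alpha\mathbb Ey^jy^l$ and $\mathbb E\tilde\omega^j\tilde\omega^l=\mathbb Em^jm^l$.

*Proof of Proposition 1.* We first discretise the game. Given $X$, each $\Omega_\mu+\sqrt2\lambda_0$ is a normalised sum of about $N/2$ independent signs. So $\Omega$ can be coupled to a vector of i.i.d. $\mathcal N(-\sqrt2\lambda_0,1)$ variables independent of $X$, with mean square error $o(1)$ per component.

Given the past, the choice noise $(X(s-m))_\mu$ of a round is a sum of independent centred terms of size $O(N^{-1/2})$. Its variance is $v_\mu=\sum_iX_{\mu i}^2(1-m_i^2)\le2$. It can be coupled to $\sqrt{v_\mu}$ times a fresh standard normal, with mean square error uniformly $o(1)$. The matrix $(X_{\mu i}^2-1/N)$ has norm $O(N^{-1/2})$ with high probability. Hence, on average over $\mu$, we may replace $v_\mu$ by $\bar v=|\operatorname{sech}\Gamma z|^2/N$.

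Divide time into intervals of length $1/n$. Let $I^j_\mu$ indicate that $\mu$ is presented in the $j$th interval, an event of probability $p=1-e^{-1/n}$. Using the noise variables of the first such presentation, define componentwise
$$y^{j+1}=(1-\gamma/n)y^j-I^j(a^j+\nu^j),\qquad \nu^j=\sqrt{v_j}\,Z^j-\sqrt2\varepsilon\zeta^j .\tag{5}$$
Here $a^j$ is computed from $y^j$ with the Gaussian $\Omega$. The number $v_j$ is the limit of $\bar v$ at step $j$, which exists inductively by (4).

On the event $\|X\|\le C$, both $a$ and $\sqrt{P\bar v}$ are Lipschitz in $y$, uniformly in $N$. For a predictable integrand $F$ and a rate-one Poisson process $\mathcal P$,
$$\mathbb E\Big|\int_0^\tau F\,d\mathcal P\Big|^2\le2(1+\tau)\int_0^\tau\mathbb EF^2 .$$
Repeated presentations within an interval contribute $O(1/n)$ in mean square, and so does freezing the coefficients during an interval. Gronwall's lemma therefore bounds the mean square error per component between the game and (5) by $C/n+o(1)$ on bounded time intervals, outside an event of vanishing probability.

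By (4) the observables of (5) have deterministic limits. Letting $n\to\infty$ shows that those of the game do too, and that the two differ by $O(n^{-1/2})$. The same estimates give continuity in time.

Now write the scalar version of (5) as
$$y^{j+1}=(1-\gamma/n)y^j-pa^j+e^j,\qquad e^j=-(I^j-p)a^j-I^j\nu^j,\qquad a^j=r^j+\Omega .$$
Given $\tilde\omega$ and $\Omega$, the $e^j$ are martingale differences. Moreover $\mathbb E[\partial e^j/\partial\tilde\omega^l]=0$, and
$$\mathbb E(e^j)^2=p(1-p)\mathbb E(a^j)^2+p(v_j+2\varepsilon^2)=\frac{2T(j/n)}n+O(n^{-3/2}).$$
By (4), $y^j$ and $a^j$ are deterministic linear combinations of $\tilde\omega$, $\Omega$ and the $e^l$. The agent side of (4) involves only their second moments and mean derivatives. By induction on $j$, these do not change if we replace the $e^j$ and $\Omega$ by independent centred Gaussians with the same second moments.

After this replacement we have the state evolution of an Euler scheme for (3), whose error is again controlled by Gronwall's lemma. Finally, in the original scalar process the same linearity gives $\mathbb Ea^j=\mathbb E\Omega\;\mathbb E[\Omega a^j]/b$. This is the formula for $\langle A\rangle$. ∎

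In the remaining proofs $X$ and $\Omega$ are the Gaussian variables of (3). With high probability,
$$S_-\le|Xs+\Omega|^2/P\le S_+\quad\text{for all }s\in\{\pm1\}^N,\tag{6}$$
where $S_-=e^{-1}5^{-1/\alpha}$ and $S_+=(2+\sqrt\alpha+\sqrt{\alpha b})^2/\alpha$. The upper bound follows from $\|X\|\to1+\sqrt\alpha$. The lower bound is a union bound, since each $s$ violates it with probability at most $(eS_-)^{P/2}$.

In particular $S_-\le S(\tau)\le S_+$. Variation of constants in (3) shows that $|y|^2/N$ has moments of all orders bounded uniformly in $N$, $\tau$ and $\Gamma$. So the limits in Proposition 1 also hold in expectation for (3). It further gives, at late times,
$$\limsup_N\gamma^2\,\mathbb E|z|^2/N\le C(\alpha,\lambda_0)\,[1+\gamma(1+\varepsilon^2)].\tag{7}$$

### 3.2 Equilibrium at a fixed temperature

For $\delta>0$ let $U(z)=\delta\log\cosh(z/\delta)$, and for $\delta=0$ let $U(z)=|z|$. For $\kappa>0$ let $\langle\cdot\rangle_H$ denote the Gibbs measure with density proportional to $e^{-H}$, where
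$$H(y)=\sum_iU(X_i\cdot y)+\Omega\cdot y+\frac\kappa2|y|^2 .\tag{8}$$
Under this measure we put $z=X^Ty$ and $m=U'(z)$, and define $a$ and $S$ from $m$ as before. If $T\equiv\theta$ and $z^0=0$, then (8) is the stationary law of $y/\theta$ in (3), with $\kappa=\gamma\theta$ and $\delta=1/(\Gamma\theta)$.

For $w>0$ let $\langle\cdot\rangle_\xi$ be the one-dimensional law with density proportional to
$$\exp\Big[-\frac{(z-\xi)^2}{2w}-U(z)\Big],$$
and put $\bar m(\xi)=\langle U'\rangle_\xi$. Consider the equations
$$c=\mathbb E\,\bar m(\rho Z)^2,\qquad\kappa\chi=\mathbb E\,\bar m'(\rho Z),\qquad\kappa w(1+\chi)=\alpha,\qquad\alpha\rho^2=w^2(b+c),\tag{9}$$
with $w,\rho>0$, together with
$$S=\frac{b+c}{(1+\chi)^2}+1-c+\frac{\kappa\chi^2}{1+\chi}.\tag{10}$$

**Proposition 2.** *Every sequence of sizes $N$ has a subsequence along which, for some solution of (9),*
$$\frac{|y|^2}N\to w+\rho^2\ \text{ in }L^1,\qquad\frac{\mathbb E|\langle m\rangle_H|^2}N\to c,\qquad\frac{\mathbb E\,\Omega\cdot\langle a\rangle_H}{bP}\to\frac1{1+\chi}.$$
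*If $\delta>0$, then $\mathbb E\langle S\rangle_H$ converges to (10).*

*Proof.* The function $H$ is $\kappa$-strongly convex, and its minimiser has norm at most $|\Omega|/\kappa$. Hence $|y|^2/N$ has bounded exponential moments of any fixed order for large $N$.

*Concentration.* For two replicas let $Q$ be $|y^1|^2/N$ or $y^1\cdot y^2/N$. For $|u|\le\kappa/4$ put
$$F(u)=\frac1N\log\iint e^{-H(y^1)-H(y^2)+uNQ}\,dy^1dy^2 .$$
The Poincaré inequality for strongly log-concave measures gives $\mathbb EF''\le C$. The Gaussian Poincaré inequality in $(X,\Omega)$ gives $\operatorname{Var}F(u)\le C/N$. By convexity,
$$\mathbb E|F'(0)-\mathbb EF'(0)|\le C\big(u+1/(u\sqrt N)\big).$$
Taking $u=N^{-1/4}$ shows that $Q$ concentrates about its mean.

*Cavity step.* The same holds for the measure $\langle\cdot\rangle_0$ with agent $i$ removed. Choose a subsequence along which its two overlaps tend to $w+\rho^2$ and $\rho^2$, with $w\ge0$. The density of $\langle\cdot\rangle_H$ with respect to $\langle\cdot\rangle_0$ is
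$$\frac{e^{-U(X_i\cdot y)}}{\langle e^{-U(X_i\cdot y)}\rangle_0}\le\exp\big[-U(X_i\cdot y)+\langle|X_i\cdot y|\rangle_0\big],\tag{11}$$
which is bounded in every $L^p$. So the overlaps have the same limits in the full system.

For replicas $y^l$ drawn from $\langle\cdot\rangle_0$, the variables $X_i\cdot y^l$ converge jointly to $\rho Z+\sqrt wZ_l$, with independent standard normals. Approximate the averages in (11) by averages over many replicas. This shows that Gibbs averages of functions of $z_i$ converge, in law and in moments, to the corresponding averages $\langle\cdot\rangle_{\rho Z}$.

*Equations.* Integration by parts in one dimension gives
$$\langle z\rangle_\xi=\xi-w\bar m,\qquad\bar m'=\operatorname{Cov}_\xi(z,U')/w=\langle U''\rangle_\xi-\operatorname{Var}_\xi U',$$
where the last form is for $\delta>0$. In $\mathbb R^P$ it gives $\langle\nabla H\rangle_H=0$ and $\langle y\cdot\nabla H\rangle_H=P$, where $\nabla H=a+\kappa y$. Hence
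$$\mathbb E\operatorname{Cov}_H(z_i,U'(z_i))+\kappa w\to\alpha .$$
If $w$ were zero, the Gibbs variance of $z_i$ would tend to zero, contradicting this limit. So $w>0$ and $w(k+\kappa)=\alpha$, where $k=\mathbb E\bar m'(\rho Z)$. Define $\chi=k/\kappa$.

Gaussian integration by parts in $\Omega$ gives $\mathbb E\,\Omega\cdot\langle y\rangle_H/N\to-bw$. The identity $\langle y\rangle_H\cdot\langle\nabla H\rangle_H=0$ then becomes
$$\rho^2k-wc-bw+\kappa\rho^2=0 .$$
This proves (9). The limit of $\Omega\cdot\langle a\rangle_H$ follows from $\langle a\rangle_H=-\kappa\langle y\rangle_H$.

For $\delta>0$, the mean of $|\nabla H|^2$ equals the mean of the Laplacian of $H$. Therefore
$$\mathbb E\langle|a|^2\rangle_H/P\to\mathbb E\langle U''\rangle_{\rho Z}-\kappa+\kappa^2(w+\rho^2)/\alpha .$$
The choice noise adds $1-\mathbb E\langle U'^2\rangle_{\rho Z}$. The total is $1-c+k-\kappa+\kappa^2(w+\rho^2)/\alpha$, which equals (10) by (9). ∎

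Since $\operatorname{Var}_\xi z\le w$, we have $0\le\bar m'\le w^{-1/2}$. Every solution of (9) thus satisfies
$$\kappa w\le\alpha\le\sqrt w+\kappa w,\qquad bw^2\le\alpha\rho^2\le(b+1)w^2 .\tag{12}$$

## 4. Results

Observables at time $\tau$ now denote their thermodynamic limits.

### 4.1 The integrated response is finite

**Theorem 1.** *For every $\alpha>0$ and $\lambda_0$ there is a constant $C$ such that, for all $\gamma>0$, $\Gamma$, $\varepsilon$, initial laws and $0<h\le1$,*
$$\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\frac{|M(\tau')|}h\,d\tau'\le C\,\frac{1+\sqrt\gamma}\gamma .$$

*Proof.* Write
$$[\![F]\!]=\limsup_{\tau\to\infty}\limsup_{N\to\infty}\frac1{N\tau}\int_0^\tau\mathbb EF .$$
The fields $hg$ and $-hg$ have the same law, so they produce the same function $T$. Run (3) with each of them, using the same disorder, initial scores and Brownian motion. Let $\Delta$ denote the difference between the two copies. Then $g\cdot\Delta m/N\to2M$.

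The noise cancels in $\Delta y$, and (2) gives
$$\frac12\frac d{d\tau}|\Delta y|^2\le-\Delta z\cdot\Delta m+\frac{2h}\gamma|\Delta m|_1 .$$
Since $\Delta y(0)=0$, it follows that
$$[\![\Delta z\cdot\Delta m]\!]\le\frac{2h}\gamma[\![\,|\Delta m|_1]\!].\tag{13}$$

For $\ell>0$ define $\psi$ by $\psi(0)=\psi'(0)=0$ and
$$\psi''(z)=\tanh\Gamma(z+\ell)-\tanh\Gamma(z-\ell).$$
Then $|\psi'|\le2\ell$, whatever the value of $\Gamma$. Separating the cases $|\Delta z_i|\ge\ell$ and $|\Delta z_i|<\ell$ gives
$$|\Delta m_i|\le\Delta z_i\Delta m_i/\ell+\psi''(z_i),\tag{14}$$
where $z$ belongs to the first copy.

Apply Itô's formula to $\sum_i\psi(z_i)$. The drift of $z$ is $-\gamma z-X^Ta+hg$. The second-order term is $T\sum_i|X_i|^2\psi''(z_i)$, where $T\ge S_-/2+\varepsilon^2$ and $\min_i|X_i|^2\to\alpha$. The boundary terms vanish in the time average. By (6) and (7),
$$\Big[\!\Big[\sum_i\psi''(z_i)\Big]\!\Big]\le C\ell\,\frac{1+\sqrt{\gamma(1+\varepsilon^2)}}{S_-/2+\varepsilon^2}\le C(1+\sqrt\gamma)\,\ell .$$
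Take $\ell=4h/\gamma$. Then (13) and (14) give $[\![\,|\Delta m|_1]\!]\le C(1+\sqrt\gamma)h/\gamma$, which proves the claim. ∎

### 4.2 Stationary states

The temperature closes the system (9), (10) through
$$\theta=S/2+\varepsilon^2,\qquad\kappa=\gamma\theta,\qquad\delta=1/(\Gamma\theta).\tag{15}$$

**Theorem 2.** *Let $\alpha,\gamma>0$.*

*(a) Suppose that $S(\tau)$ converges as $\tau\to\infty$. Then there is a solution of (9), (10), (15) such that $\sigma^2(\tau)$ converges to (1), and*
$$\langle A\rangle\to\frac{\lambda_0\chi}{1+\chi},\qquad\lim_{\tau_1\to\infty}\limsup_{\tau\to\infty}|C(\tau,\tau+\tau_1)-c|=0 .\tag{16}$$

*(b) $S(\tau)$ does converge if $\Lambda(\Lambda-2)<2\gamma$, where $\Lambda=\Gamma(1+\sqrt\alpha)^2$.*

The first relation in (16) is the one that links the mean attendance to the integrated response in [7]. This accounts for the notation $\chi$.

*Proof.* Take two solutions $y,y'$ of the equation in (3), with the same disorder and Brownian motion. Allow them different initial states and different temperatures $T,T'$. Then $D=\mathbb E|y-y'|^2/P$ obeys
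$$\frac{dD}{d\tau}=-2\gamma D-\frac2P\,\mathbb E\,\Delta z\cdot\Delta m+2\big(\sqrt T-\sqrt{T'}\big)^2+O(e^{-\gamma\tau}),\tag{17}$$
where the last term comes from $z^0$. Note that $\Delta z\cdot\Delta m\ge0$.

(a) Let $y'$ be stationary at temperature $\theta=\lim T$. By (17), $D\to0$ as $\tau\to\infty$, uniformly in $N$. Since $m$ is a Lipschitz function of $z$, Propositions 1 and 2 give the limits of $S$ and $\langle A\rangle$, and hence (1).

For the correlation, couple $y'$ to a second stationary solution whose initial state is independent given the disorder. Their distance decays like $e^{-\gamma\tau_1}$. So the stationary correlation tends to $\mathbb E|\langle m\rangle_H|^2/N$, uniformly in $N$.

(b) Let $y'$ have the law of $y(\cdot+\tau_1)$. Up to $o(1)$, $\sqrt{2T}$ is the Euclidean norm of the vector
$$\big(a/\sqrt P,\ \operatorname{sech}(\Gamma z)/\sqrt N,\ \sqrt2\varepsilon\big).$$
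The plane curve $(\tanh x,\operatorname{sech}x)$ has speed $\operatorname{sech}x$. By Cauchy–Schwarz,
$$|\Delta m|^2+|\Delta\operatorname{sech}\Gamma z|^2\le\Gamma\,\Delta z\cdot\Delta m .$$
Hence $2(\sqrt T-\sqrt{T'})^2\le\Lambda\,\mathbb E\Delta z\cdot\Delta m/P+o(1)$. We also have $\mathbb E\Delta z\cdot\Delta m/P\le\Lambda D+O(e^{-\gamma\tau})+o(1)$. By (17), $\limsup_ND$ decays exponentially, uniformly in $\tau_1$. Thus $S(\tau)$ is Cauchy. ∎

### 4.3 The stationary equations for deterministic choice

For deterministic choice the last equation in (15) is replaced by $\delta=0$. Let $t_c$ solve $\mathbb E(|Z|-t)_+=bt$, and put $\alpha_c=\mathbb P(|Z|<t_c)$. This is the critical line of the game with infinite memory [18, 7]. At $\lambda_0=0$ it gives $\alpha_c\approx0.3374$.

**Theorem 3.** *Let $\delta=0$. For each $\kappa>0$ the system (9) has exactly one solution. For all $\alpha,\gamma>0$, $\varepsilon$ and $\lambda_0$, the system (9), (10) with $\kappa=\gamma(S/2+\varepsilon^2)$ also has exactly one solution. This solution is real-analytic in $(\alpha,\gamma,\varepsilon,\lambda_0)$. With $\sigma^2$ defined by (1), it has the following limits.*

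1. *If $\alpha>\alpha_c$ and $\gamma\to0$, then $\chi$ has a finite limit and the last term of (1) vanishes.*
2. *If $\alpha<\alpha_c$ and $\gamma\to0$, then $\gamma\chi$ has a finite positive limit. The parameters $c$ and $w$ have finite limits that do not depend on $\varepsilon$, and $\sigma^2\to\frac12(1-c+\alpha/w)$.*
3. *If $\gamma\to\infty$, then $\sigma^2\to1+1/(\pi\alpha)$.*

The proof is in the appendix. By (6) and (12), the solutions in Theorem 2(a) stay in a compact set as $\Gamma\to\infty$. They therefore converge to the solution of Theorem 3, whatever the initial scores. We mark this solution with a star. In the same way, at fixed $\kappa$ all solutions of (9) converge to the unique one at $\delta=0$ as $\delta\to0$.

Item 2 agrees with a numerical finding of [7] for infinite memory: collective fluctuations of the comfort level leave the high volatility unchanged. They only rescale the scores, and the scale enters the equations only through $\kappa=\gamma\theta$.

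### 4.4 Approach to the stationary state

Theorem 2(b) does not apply when $\Gamma\to\infty$. The next result covers that limit.

**Theorem 4.** *Fix $\lambda_0$. There are functions $\gamma_0(\alpha)<\infty$ and $\alpha_0(\gamma)>0$ with the following property. Suppose that*

*(i) $\gamma(1+\varepsilon^2)\ge\gamma_0(\alpha)$, or*

*(ii) $\alpha\le\alpha_0(\gamma)$, with any $\varepsilon\ge0$.*

*Then, for every bounded initial law,*
$$\lim_{\Gamma\to\infty}\limsup_{\tau\to\infty}\Big(|\sigma^2(\tau)-\sigma_*^2|+\Big|\langle A\rangle-\frac{\lambda_0\chi_*}{1+\chi_*}\Big|\Big)=0 .$$

The proof has two ingredients. The first says that a population can change the equilibrium volatility only by playing against its equilibrium scores. The second is a time-dependent rescaling, which turns the unknown temperature into a perturbation of the drift.

We use Gordon's inequality [19] with Gaussian concentration. With high probability, all unit vectors $e\in\mathbb R^P$ satisfy
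$$\big|\,|X^Te|_1/\sqrt N-\sqrt{2/\pi}\,\big|\le2\sqrt\alpha .\tag{18}$$
In particular $|Xs|/\sqrt N\le\sqrt{2/\pi}+2\sqrt\alpha$ for every sign vector $s$.

**Lemma.** *Draw $y'$ from (8) with $0<\delta\le1$, along a subsequence as in Proposition 2. Suppose that $L=\sqrt{w+\rho^2}\le1$. Put $z'=X^Ty'$ and $s'=\operatorname{sgn}z'$. For any random sign vector $s$ on the same probability space, let $\mathcal D=\{i:s_i\ne s_i'\}$ and*
$$u^2=\frac1{NL}\,\mathbb E\sum_{i\in\mathcal D}|z'_i|,\qquad Y=\frac1N\Big|\,|Xs+\Omega|^2-|Xs'+\Omega|^2\Big| .$$
*Then, for each $Y_0>0$ and uniformly in $s$,*
$$\frac{\mathbb E|\mathcal D|}N\le Cu+o(1),\qquad\mathbb E\min(Y,Y_0)\le C\big(\alpha^{1/4}+Y_0^{1/3}+Y_0^{1/2}\big)u+o(1).$$
*The constant $C$ depends only on $\alpha$ and $\lambda_0$, and stays bounded as $\alpha\to0$.*

*Proof.* Let $\Pi$ be the projection orthogonal to $y'$. Put $A'=Xs'+\Omega$ and $F=X^T\Pi A'$. Fix $i$, and write $x=X_i$ and $A^0=A'-xs_i'$. Then
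$$|F_i|\le J_i:=|x\cdot\Pi A^0|+|\Pi x|^2 .$$
By (18), the norm of $Xs'$ and its component along $y'$ both equal $\sqrt N(\sqrt{2/\pi}+O(\sqrt\alpha))$. The same holds with column $i$ removed. Hence $|\Pi A^0|^2\le C\sqrt\alpha N$ with high probability.

Under the cavity law, $x$ is independent of $y'$, $A^0$ and $\langle\cdot\rangle_0$. Given these, $z_i'=x\cdot y'$ is independent of $\Pi x$. With high probability its density is at most $1/L$.

Let $n(x)=\langle|x\cdot y|\rangle_0$, which is a seminorm. The ratio $\langle|y'\cdot y|\rangle_0/|y'|^2$ tends to $\rho^2/L^2<1$. So with high probability $n(x)\le n(\Pi x)+|z_i'|$ for all $x$. Since $U(z)\ge|z|-\delta$, the density (11) is then at most $e^{1+n(\Pi x)}$.

Also with high probability,
$$\mathbb E_xe^{2n(\Pi x)}\le2\big\langle e^{2|y|^2/N}\big\rangle_0\le C,\qquad\mathbb E_xJ_i^4\le C\alpha .$$
The exceptional events contribute $o(1)$ to expectations, by the moment bounds in Proposition 2. Integrating first over $z_i'$ and then using Cauchy–Schwarz, we get for bounded $\ell>0$
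$$\mathbb E(\ell-|z_i'|)_+\le\frac{C\ell^2}L+o(1),\qquad\mathbb E(\ell J_i-|z_i'|)_+\le\frac{C\sqrt\alpha\,\ell^2}L+o(1).$$
Now use $\ell J_i\mathbf 1_{i\in\mathcal D}\le|z_i'|\mathbf 1_{i\in\mathcal D}+(\ell J_i-|z_i'|)_+$, and the same inequality with $1$ in place of $J_i$. Optimising over $\ell$ gives
$$\mathbb E|\mathcal D|/N\le Cu+o(1),\qquad\frac1N\mathbb E\sum_{i\in\mathcal D}|F_i|\le C\alpha^{1/4}u+o(1).\tag{19}$$

Next expand
$$|Xs+\Omega|^2-|A'|^2=2(s-s')\cdot X^TA'+|X(s-s')|^2 .$$
Here $X^TA'=F+(A'\cdot y'/|y'|^2)\,z'$, and the coefficient of $z'$ is at most $C/L$ in modulus with high probability. By the Gaussian tail bound for operator norms and a union bound, with high probability every set of $fN$ columns of $X$ has squared operator norm at most $C(\alpha+f\log(e/f))$. With $f=|\mathcal D|/N$ we obtain
$$Y\le\frac4N\sum_{i\in\mathcal D}|F_i|+\frac C{NL}\sum_{i\in\mathcal D}|z_i'|+C\alpha f+Cf^{3/2}.$$
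Apply $\min(t,Y_0)\le\sqrt{tY_0}$ to the second term and $\min(f^{3/2},Y_0)\le Y_0^{1/3}f$ to the last. Then take expectations and use (19). ∎

*Proof of Theorem 4.* Let $\theta,\kappa,L$ take their starred values, and put $\delta=1/(\Gamma\theta)$. For each $\Gamma$ we work along a subsequence as in Proposition 2. The corresponding solution of (9) tends to the starred one as $\Gamma\to\infty$. We write "err" for terms that vanish when $N$, then $\tau$, then $\Gamma$ tend to infinity. The constants $C,c_1$ depend only on $\alpha,\lambda_0$ in case (i), and only on $\lambda_0$ in case (ii).

*Step 1: the coupling.* Put $r=T/\theta$. Define $e(\tau)$ and $\varrho(\tau)$ by
$$\frac{de}{d\tau}=2\gamma(r-1-e),\qquad e(0)=0,\qquad\varrho=\theta\sqrt{1+e}.$$
With $\nu=T/\varrho^2$ and $\beta=\sqrt{1+e}/r$, the vector $\hat y=y/\varrho$ satisfies
$$d\hat y=-\nu(\kappa\hat y+\beta a)\,d\tau+\sqrt{2\nu}\,dW .$$
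Let $y'$ start in the law (8) and solve
$$dy'=-\nu(\kappa y'+a')\,d\tau+\sqrt{2\nu}\,dW,\qquad a'=Xm'+\Omega,\quad m'=U'(X^Ty').$$
Since $\nu$ is deterministic, $y'$ keeps the law (8). The two noises are now identical. Define
$$D=\frac1P\mathbb E|\hat y-y'|^2,\qquad B=\frac1P\mathbb E\sum_i(|z_i'|-z_i'm_i)\ge0 .$$
The inequality $x\tanh x\ge|x|-1$, applied to both copies, gives $\mathbb E(\hat y-y')\cdot(a-a')/P\ge B-\text{err}$. Therefore
$$\frac1{2\nu}\frac{dD}{d\tau}\le-\frac\kappa2D-B+\frac{S_+}{2\kappa}(\beta-1)^2+\text{err}.\tag{20}$$

*Step 2: a priori bounds.* Draw $s$ with conditionally independent components of means $m_i$. We claim that for large $\Gamma$ and $\tau$,
$$c_1\le r\le C,\qquad\alpha\theta\ge c_1,\qquad L<1,\qquad Y\le Y_0\ \text{with high probability},\tag{21}$$
where $Y_0=C$ in case (i) and $Y_0=C\sqrt\alpha$ in case (ii).

In case (i) this follows from (6) and (12), because $\kappa\ge c_1\gamma(1+\varepsilon^2)$ is large.

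In case (ii), consider the last stretch of time before $\tau$, of small length $\tau_1$. In (3) it contributes an independent Gaussian vector with norm at least a constant times $\sqrt{\tau_1N}$. The term $a$ contributes only $O(\tau_1\sqrt N)$. So with high probability $|y|/\sqrt N$ exceeds a positive number that does not depend on $\Gamma$ or on $\tau\ge1$. Also with high probability,
$$y\cdot Xs\ge|X^Ty|_1-2|z^0|_1-2N/\Gamma .$$
By (18), $|Xs+\Omega|^2/N=2/\pi+O(\sqrt\alpha)$ for large $\Gamma$ and $\tau$. The same argument applies to $s'$ and to signs drawn with means $m'$. Thus $\alpha S(\tau)$ and $\alpha S_*$ both equal $2/\pi+O(\sqrt\alpha)$. Finally (12) gives $w\le C\alpha^2/\gamma$, so $L<1$ for small $\alpha$. This proves (21).

*Step 3: the feedback.* Apply the lemma to $s$, for which $u^2=\alpha B/(2L)+\text{err}$. Apply it also to signs drawn with means $m'$, for which $u=\text{err}$. Together with Proposition 2 this gives
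$$(r-1)^2=\frac{(S(\tau)-S_*)^2}{4\theta^2}\le\frac{\Theta}{\alpha\theta^2L}\,B+\text{err},\tag{22}$$
with $\Theta=C$ in case (i) and $\Theta=C\alpha^{1/3}$ in case (ii).

The number $1+e$ is a weighted average of $1$ and of past values of $r$. By (21), at late times $c_1\le\theta\nu\le C$ and $(\beta-1)^2\le C[(r-1)^2+e^2]$. Moreover
$$\frac{d(e^2)}{d\tau}\le2\gamma\,[(r-1)^2-e^2].$$
Put $V=\theta D+C_2S_+e^2/(\kappa\gamma)$, with a large enough constant $C_2$. Since $S_+/(\alpha\theta^2)\le C$, inequalities (20) and (22) yield
$$\frac{dV}{d\tau}\le-c_1\gamma V-\Big(c_1-\frac{C\Theta}{\kappa L}\Big)B+\text{err}.\tag{23}$$
By (12),
$$\frac1{\kappa L}\le\frac2{\alpha\kappa}+\sqrt{\frac2{\alpha\kappa}}.$$
In case (i) this is as small as we wish when $\gamma_0$ is large. In case (ii) it is bounded in terms of $\gamma$, because $\alpha\kappa\ge c_1\gamma$, while $\Theta\to0$ as $\alpha\to0$. In both cases the bracket in (23) is positive, so $D=\text{err}$.

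Finally $B\le2\,\mathbb E|X^T(\hat y-y')|_1/P+\text{err}$, so $B=\text{err}$. By (22), $S(\tau)-S_*=\text{err}$. The first bound of the lemma gives $\mathbb E|m-m'|_1/N=\text{err}$. Propositions 1 and 2 then identify the mean attendance, and hence $\sigma^2$. ∎

## 5. Geometrical interpretation

The geometrical picture discussed in [7] has two parts. The scores should move within the span of the strategy vectors, which are the rows of $X$. The fraction $1-\phi$ of unfrozen agents should reach $\alpha$.

Finite score memory meets both conditions. By (2), scores that start at zero stay in this span, and for other starts the transverse part decays exponentially. By (7) the mean square score stays bounded, so $\phi=0$ and $1-\phi=\alpha$ at $\alpha=1$. Yet the response is finite there (Theorem 1), and the stationary solution for deterministic choice is analytic (Theorem 3). The two conditions together are therefore not sufficient for a transition. The model does not test whether the first condition is necessary, since it satisfies that condition.

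Equations (9) show what replaces the count of unfrozen agents. Since $w\bar m'=1-\operatorname{Var}_\xi(z)/w$, they give
$$\chi=\frac f{\alpha-f},\qquad f=\mathbb E\Big[1-\frac{\operatorname{Var}_{\rho Z}(z)}w\Big],\qquad\alpha-f=\gamma\theta w .$$
Each agent is counted with a weight between zero and one. The weight is the fraction of her score variance that is removed by her own feedback on the attendance. Forgetting keeps the total $f$ below $\alpha$ by the positive amount $\gamma\theta w$.

For deterministic choice and $\gamma\to0$, the appendix shows that this gap closes if $\alpha<\alpha_c$. If $\alpha>\alpha_c$, then $f$ tends to the usual expression for $1-\phi$.

## 6. Concluding remarks

In the thermodynamic limit, the on-line game with finite score memory has the same macroscopic observables as a diffusion in a strongly convex potential, heated by its own attendance fluctuations. This excludes a diverging integrated response at every $\alpha$ and every $\gamma>0$. It also determines the stationary states exactly, including the volatility.

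Two points remain open. Outside the ranges of Theorems 2(b) and 4 we have not excluded persistent oscillations of the volatility, although Theorem 1 would hold in their presence. We have also reached deterministic choice only by letting $\Gamma\to\infty$ after $N\to\infty$, and have not proved that these limits can be exchanged.

## Appendix: Analysis of the stationary equations

We prove Theorem 3. Let $\delta=0$ and put $v=\sqrt w$, $x=\rho/v$ and $t=v/x$. Then $\bar m(\xi)=m_v(\xi/v)$, where $m_v(z)$ is the mean of $\operatorname{sgn}q$ under the density proportional to $e^{zq-q^2/2-v|q|}$.

**Properties of $m_v$.** The function $m_v$ is odd. For $z>0$:

* (a) $0<vm_v'(z)<1$;
* (b) $m_v(z)/z$ decreases with $z$;
* (c) $\partial_vm_v(z)<0$;
* (d) $(v\partial_v+z\partial_z)m_v(z)>0$.

For (a), note that $m_v'=\operatorname{Cov}(q,\operatorname{sgn}q)$ and $vm_v'=1-\operatorname{Var}q$.

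For (b), let $\mu_n=\int_0^\infty q^ne^{-vq-q^2/2}dq$. Then $m_v(z)/z$ is a ratio of two power series in $z^2$ with positive coefficients. The ratios of the coefficients are $\mu_{2n+1}/((2n+1)\mu_{2n})$. Integration by parts gives
$$(n+1)\mu_n/\mu_{n+1}=v+\mu_{n+2}/\mu_{n+1},$$
which increases with $n$ by Cauchy–Schwarz. So the coefficient ratios decrease, and so does the ratio of the series.

For (c) and (d), let $\mathcal M(s)=\int_0^\infty e^{-sq-q^2/2}dq$, so that
$$\frac{1+m_v(z)}{1-m_v(z)}=\frac{\mathcal M(v-z)}{\mathcal M(v+z)}.\tag{24}$$
Strict log-convexity of $\mathcal M$ gives (c). The function $j(s)=-s\mathcal M'(s)/\mathcal M(s)$ is non-positive for $s\le0$. For $s>0$ it is the mean of the density proportional to $e^{-q-q^2/(2s^2)}$ on $(0,\infty)$, so it is positive and strictly increasing. Hence $j(v+z)>j(v-z)$, which is (d).

The Gaussian averages below are analytic in $(v,x)$. Indeed, $\mathcal M(s)+\mathcal M(-s)=\sqrt{2\pi}e^{s^2/2}$, and $\mathcal M$ is bounded on $\operatorname{Re}s\ge0$. So $m_v(z)$ is analytic and bounded, uniformly in real $z$, for $v$ in a complex neighbourhood of any positive number.

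**Solutions at fixed $\kappa$.** Put $\varphi(Z)=t\,m_v(vZ/t)$ and $f=\mathbb E\varphi'=\mathbb EZ\varphi$. By (a), $|\varphi|<|Z|$ for $Z\neq0$. The system (9) becomes
$$bt^2+\mathbb E\varphi^2=\alpha,\qquad\kappa=\frac{\alpha\eta}{v^2},\qquad\eta:=1-\frac f\alpha=\frac1{1+\chi}.\tag{25}$$
By (d) and (b), both $\varphi_1=v\partial_v\varphi$ and $t\partial_t\varphi=\varphi-Z\varphi'$ have the sign of $Z$. The first equation in (25) therefore defines a unique analytic function $t(v)$.

Let a dot denote $d/d\log v$ along this curve. Then
$$\frac{\dot t}t=-\ell,\qquad\ell=\frac{\mathbb E\varphi\varphi_1}{\alpha-\mathbb EZ\varphi\varphi'}>0 .$$
Using $|\varphi|<|Z|$ twice,
$$\dot f=\mathbb EZ\varphi_1-\ell\,(f-\mathbb EZ^2\varphi')>\ell\,\big(\alpha-f+\mathbb EZ(Z-\varphi)\varphi'\big)\ge\ell\,(\alpha-f).\tag{26}$$
Also $f\le v$, since $m_v'\le1$. Hence the set where $f<\alpha$ is an interval $(0,v_c)$, with $v_c\le\infty$.

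On this interval $\eta$ decreases and $x=v/t$ increases. By (26), $t/\eta$ increases as well. The function $\kappa$ has negative derivative and runs from $\infty$ to $0$. This proves existence and uniqueness at fixed $\kappa$.

**The temperature equation.** It remains to solve
$$\frac S{2\kappa}+\frac{\varepsilon^2}\kappa=\frac1\gamma .\tag{27}$$
From (10) and (25),
$$\frac S\kappa=\frac{vt}{\alpha\eta}\int\frac{e^{-z^2/(2x^2)}}{\sqrt{2\pi}}\big(1-m_v(z)^2\big)\,dz+\Big(\frac1\eta-2+K\Big),\tag{28}$$
where
$$K=\eta(1+x^2)=\kappa(w+\rho^2)/\alpha .$$
The first term of (28) has positive derivative, by (c) and the monotonicity of $x$ and $t/\eta$. We show that the second does too.

If $K\le1$, then $1+x^2\le\eta^{-2}$, and its derivative is
$$-\dot\eta\,(\eta^{-2}-1-x^2)+2\eta x\dot x>0 .$$

If $K>1$, we return to finite $N$. The function $\Phi(y)=|X^Ty|_1+\Omega\cdot y$ is positively homogeneous. In the variable $\tilde y=\sqrt\kappa\,y$, the energy (8) is $\kappa^{-1/2}\Phi(\tilde y)+|\tilde y|^2/2$. Hence $\langle\Phi(\tilde y)\rangle_H$ is non-decreasing in $\kappa$. The identity $\langle y\cdot\nabla H\rangle_H=P$ shows that this average equals $\sqrt\kappa\,(P-\kappa\langle|y|^2\rangle_H)$.

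By Proposition 2 and uniqueness at fixed $\kappa$, the function $\sqrt\kappa\,(1-K)$ is therefore non-decreasing in $\kappa$. Where $K>1$ this forces $\dot K>0$. Since $1/\eta$ also increases, the second term of (28) again has positive derivative.

So the left side of (27) has positive derivative on $(0,v_c)$. We have
$$\frac{\kappa\chi^2}{1+\chi}=\frac{f^2}{\alpha v^2}\le\frac1\alpha ,\tag{29}$$
so $S$ is bounded, and the left side of (27) tends to zero as $v\to0$. As $v\to v_c$ it tends to infinity by (28), because $v/\eta\to\infty$ and $t^2\ge\alpha/(b+1)$. Hence (27) has exactly one solution. The analytic implicit function theorem shows that it is analytic in all parameters.

**Limits.** As $\gamma\to0$ we have $v\to v_c$, and $v_c$ does not depend on $\varepsilon$. By (24), $m_v(vz)\to\max(-1,\min(1,z))$ as $v\to\infty$. So $t(v)$ tends to the root $t$ of
$$bt^2+\mathbb E\min(Z^2,t^2)=\alpha ,$$
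and
$$f\to\mathbb P(|Z|<t)=\alpha+t\,\big[\mathbb E(|Z|-t)_+-bt\big].$$
The bracket is positive for $\alpha<\alpha_c$ and negative for $\alpha>\alpha_c$.

For $\alpha>\alpha_c$, (26) then implies $v_c=\infty$. Thus $\chi$ has a finite limit and (29) tends to zero, which is item 1.

For $\alpha<\alpha_c$ we have $v_c<\infty$ and $f\to\alpha$. Hence $\kappa\chi\to\alpha/v_c^2$, which gives item 2.

As $\gamma\to\infty$, the quantities $v$, $x$, $c$ and $\chi$ tend to zero, while $f/v\to\sqrt{2/\pi}$. By (29) this gives item 3. ∎
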